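# A short proof of the construction of proximal distances over symmetric cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

López and Papa Quiroz showed that two classes of scalar functions generate proximal distances over a symmetric cone. We give a short proof of this result under their assumptions on the scalar functions. From the theory of Euclidean Jordan algebras it uses only the spectral theorem and the self-duality of the cone. It needs neither the von Neumann trace inequality nor the divided-difference formula for Löwner's operator, and it quotes no theorem on spectral functions. The algebra need not be simple. We also prove their convergence theorems for convex symmetric cone programming, for step sizes with divergent sum, and remove some hypotheses from the theorem on convergence of the iterates.

**KEYWORDS**

Proximal distance; Euclidean Jordan algebra; spectrally defined function; doubly stochastic matrix; proximal-type algorithms

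## 1. Introduction

Interior proximal methods replace the quadratic regularization term by a function that keeps the iterates inside the constraint cone. They have been developed for the non-negative orthant [1,2], for positive semi-definite matrices [3] and for second-order cones [4]. Auslender and Teboulle [5] isolated the properties that such a function should have under the name *proximal distance*, and Pan and Chen [6] adapted the notion to second-order cones.

All these cones are cones of squares of a Euclidean Jordan algebra (EJA) [7]. In that generality, Chen and Pan [8] treated the entropy distance. López and Papa Quiroz [9] then proved the following construction theorem, which is the main result of their paper.

> *The Bregman distance of the trace function of $\phi$ is a proximal distance if $\phi$ satisfies (S.1)–(S.4) below. On a simple EJA, the Bregman distance of the trace function of $\psi$, with its arguments exchanged, is a proximal distance if $\psi$ satisfies (C.1)–(C.4) below.*

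With the accompanying properties, this is [9, Propositions 3.1 and 3.4–3.6, Remark 3]. The proof there imports:

- the von Neumann inequality for EJAs [10];
- theorems on the convexity and differentiability of spectral functions [10];
- the differentiability theorem and divided-difference formula for Löwner's operator [11];
- results on Legendre and essentially smooth functions [12,13].

Among later works, Miao and Chen [14] verify the axioms for one particular distance. Bùi, Bùi and Clason [15] characterize spectral Legendre functions in a framework that takes a von Neumann inequality as an axiom. We know of no proof other than [9] that covers both constructions.

In this paper, we prove the theorem without any of the four imported tools. The inner products between two Jordan frames form a doubly stochastic matrix. Both the Bregman distance and the squared Euclidean distance are sums of their scalar versions with these same weights. Positivity, strict convexity, smoothness and boundedness of level sets each follow in a few lines. The boundary behaviour is read from one directional derivative, along which the Jordan frame does not move.

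For Hermitian matrices the ingredients are classical. The weighted sum underlies Klein's inequality [16] and is used for Bregman divergences by Dhillon and Tropp [17]. The Jensen argument for trace functions is presented by Hansen and Pedersen [18], who credit Lieb. The Lipschitz bound in the Frobenius norm is in [19], and polynomial approximation is used, together with divided differences, in [20, Section V.3]. Doubly stochastic matrices also appear in Gowda's work on majorization in EJAs [21]. Our contribution is to show that these elementary devices suffice for both constructions.

Section 2 contains the lemmas, all with proofs. Section 3 proves the construction theorem, and Section 4 gives examples. Section 5 proves the convergence results [9, Theorems 5.2 and 5.4], and Section 6 concludes. We do not revisit the results of [9] on central paths.

## 2. Preliminaries

We first recall two facts about EJAs. From them we derive what is needed about spectrally defined functions, and then we define proximal distances.

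### 2.1. Euclidean Jordan algebras

Let $\mathbb V$ be an EJA of rank $r$, not necessarily simple, with unit $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and its norm. The following facts are standard [7, Theorems III.1.2 and III.2.1].

**(J.1)** Each $x\in\mathbb V$ can be written as $x=\sum_{i=1}^r s_ic_i$, where $\{c_i\}$ is a Jordan frame. Such a frame is orthonormal and satisfies $c_i\circ c_j=\delta_{ij}c_i$ and $\sum_i c_i=e$. The eigenvalues $s_i$ are unique up to order, and $\operatorname{tr}x=\sum_i s_i$.

**(J.2)** $\mathcal K$ is a closed, convex, self-dual cone. An element lies in $\mathcal K$ (resp. $\operatorname{int}\mathcal K$) iff its eigenvalues are non-negative (resp. positive).

We write $\lambda_{\min}(x)$ for the least eigenvalue of $x$, and $\mathbb V_I$ for the set of elements with all eigenvalues in an interval $I$. Thus $\mathbb V_{\mathbb R_+}=\mathcal K$ and $\mathbb V_{\mathbb R_{++}}=\operatorname{int}\mathcal K$. The set $\mathbb V_{(\alpha,\beta)}=(\alpha e+\operatorname{int}\mathcal K)\cap(\beta e-\operatorname{int}\mathcal K)$ is open.

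### 2.2. Spectrally defined functions

For $a:I\to\mathbb R$, Löwner's operator on $\mathbb V_I$ is $a^{\rm sc}(x)=\sum_i a(s_i)c_i$. If $a$ is a polynomial, this is its value at $x$ in the algebra, so $a^{\rm sc}$ is a polynomial map. By interpolation, $a^{\rm sc}(x)$ is independent of the chosen frame for every $a$.

Given two elements $x,y$, we always write their spectral decompositions and the associated weights as

$$x=\sum_i s_ic_i,\qquad y=\sum_j t_j\tilde c_j,\qquad w_{ij}=\langle c_i,\tilde c_j\rangle .$$

From now on, $I$ is $\mathbb R_+$ or $\mathbb R_{++}$.

**Lemma 2.1:** *The weights $w_{ij}$ are non-negative, and every row and column sums to one. In particular, $\langle y,c_i\rangle=\sum_jw_{ij}t_j\ge\lambda_{\min}(y)$. For $x,y\in\mathbb V_I$ and $a:I\to\mathbb R$,*

$$\|a^{\rm sc}(x)-a^{\rm sc}(y)\|^2=\sum_{i,j}w_{ij}\big(a(s_i)-a(t_j)\big)^2. \tag{1}$$

*Hence $x=y$ iff $s_i=t_j$ whenever $w_{ij}>0$.*

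***Proof:*** Self-duality gives $w_{ij}\ge0$. Also $\sum_jw_{ij}=\langle c_i,e\rangle=1$, and likewise for columns. Both sides of (1) therefore expand to
$$\sum_ia(s_i)^2+\sum_ja(t_j)^2-2\sum_{i,j}w_{ij}a(s_i)a(t_j).$$
For the last claim take $a(t)=t$. □

**Lemma 2.2:** *If $a$ is convex (resp. strictly convex) on $I$, then so is $\operatorname{tr}a^{\rm sc}$ on $\mathbb V_I$.*

***Proof:*** Let $y=\theta x+(1-\theta)x'$ with $x,x'\in\mathbb V_I$ and $0<\theta<1$. Use primes for the data of the pair $(x',y)$. Then
$$t_j=\langle y,\tilde c_j\rangle=\theta\sum_iw_{ij}s_i+(1-\theta)\sum_iw'_{ij}s'_i$$
is a convex combination. Applying Jensen's inequality and summing over $j$ gives
$$\operatorname{tr}a^{\rm sc}(y)\le\theta\operatorname{tr}a^{\rm sc}(x)+(1-\theta)\operatorname{tr}a^{\rm sc}(x').$$
If $a$ is strictly convex, equality forces $s_i=t_j$ whenever $w_{ij}>0$. Then $x=y$, and so $x=x'$. □

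**Lemma 2.3:** *If $a$ is continuous on $I$, then $a^{\rm sc}$ is continuous on $\mathbb V_I$. If $a$ is $C^1$ on $\mathbb R_{++}$, then $a^{\rm sc}$ is $C^1$ on $\operatorname{int}\mathcal K$.*

***Proof:*** Each point of $\mathbb V_I$ has a relative neighbourhood $\mathbb V_T$ with $T=[\alpha,\beta]\subset I$. Take polynomials $p_n\to a$ uniformly on $T$. On $\mathbb V_T$ we have $\|p_n^{\rm sc}(x)-a^{\rm sc}(x)\|\le\sqrt r\max_T|p_n-a|$, which proves continuity.

For the second claim let $\alpha>0$, and choose $p_n$ so that also $p_n'\to a'$ uniformly on $T$ (approximate $a'$ and integrate). By (1) and the mean value theorem, $p_n^{\rm sc}-p_m^{\rm sc}$ is Lipschitz on $\mathbb V_{(\alpha,\beta)}$ with constant $\max_T|p_n'-p_m'|$. This constant bounds the operator norm of its derivative. So the derivatives of the maps $p_n^{\rm sc}$ converge uniformly on that open set, and the limit $a^{\rm sc}$ is $C^1$ there. □

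Now let $J\subseteq I$ also be $\mathbb R_+$ or $\mathbb R_{++}$. Let $g$ be continuous and strictly convex on $I$, and $C^1$ on $J$, with a one-sided derivative at $0$ if $0\in J$. Put $G=\operatorname{tr}g^{\rm sc}$ and

$$\begin{aligned}
d_g(s,t)&=g(s)-g(t)-g'(t)(s-t), &&(s,t)\in I\times J,\\
D_g(x,y)&=G(x)-G(y)-\langle (g')^{\rm sc}(y),x-y\rangle, &&(x,y)\in\mathbb V_I\times\mathbb V_J,
\end{aligned}$$

with $D_g=+\infty$ elsewhere. By strict convexity, $d_g(s,t)>0$ for $s\ne t$.

**Lemma 2.4:** *On $\mathbb V_I\times\mathbb V_J$ we have*

$$D_g(x,y)=\sum_{i,j}w_{ij}\,d_g(s_i,t_j). \tag{2}$$

*Moreover:*

(a) *$D_g$ is continuous and non-negative on this set, and $D_g(x,y)=0$ iff $x=y$.*

(b) *$G$ is $C^1$ on $\operatorname{int}\mathcal K$, with $\nabla G=(g')^{\rm sc}$.*

(c) *$D_g(\cdot,y)$ has bounded level sets for each $y\in\mathbb V_J$. If $d_g(s,\cdot)$ has bounded level sets for each $s\in I$, then so does $D_g(x,\cdot)$ for each $x\in\mathbb V_I$.*

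***Proof:*** The weighted sums of $g(s_i)$, $g(t_j)$, $g'(t_j)s_i$ and $g'(t_j)t_j$ are, respectively, $G(x)$, $G(y)$, $\langle(g')^{\rm sc}(y),x\rangle$ and $\langle(g')^{\rm sc}(y),y\rangle$. This gives (2).

(a) Combine (2) with Lemmas 2.1 and 2.3.

(b) As $x\to y$ in $\operatorname{int}\mathcal K$, part (a) and the continuity of $(g')^{\rm sc}$ give
$$0\le D_g(x,y)\le D_g(x,y)+D_g(y,x)=\langle(g')^{\rm sc}(x)-(g')^{\rm sc}(y),x-y\rangle=o(\|x-y\|).$$

(c) Suppose $D_g(x,y)\le\gamma$. Each row of weights sums to one, so (2) shows that every $s_i$ lies in $\bigcup_j\{s:d_g(s,t_j)\le\gamma\}$. This set depends only on $y$ and $\gamma$. It is bounded, because $d_g(\cdot,t)$ is convex, zero at $t$ and positive at $t+1$. Hence $\|x\|^2=\sum_is_i^2$ is bounded. For the second claim, use columns in place of rows. □

### 2.3. Proximal distances

A *boundary sequence* is a sequence in $\operatorname{int}\mathcal K$ that converges to a boundary point of $\mathcal K$.

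**Definition 1** ([6,9])**:** A function $H:\mathbb V\times\mathbb V\to\mathbb R\cup\{+\infty\}$ is a *proximal distance* with respect to $\operatorname{int}\mathcal K$ if the following hold.

(P1) Its domain is a product $\mathcal C_1\times\mathcal C_2$, with $\operatorname{int}\mathcal K\subseteq\mathcal C_i\subseteq\mathcal K$.

(P2) $H\ge0$, and $H(y,y)=0$ for $y\in\operatorname{int}\mathcal K$.

(P3) For $y\in\operatorname{int}\mathcal K$, the function $H(\cdot,y)$ is continuous and strictly convex on $\mathcal C_1$ and is $C^1$ on $\operatorname{int}\mathcal K$. Its gradient satisfies $\|\nabla_1H(x^k,y)\|\to\infty$ along every boundary sequence.

(P4) $H(\cdot,y)$ has bounded level sets for each $y\in\mathcal C_2$.

The last requirement in (P3) is essential smoothness. This is the form in which [9] verifies its condition $\operatorname{dom}\nabla_1H(\cdot,y)=\operatorname{int}\mathcal K$. We shall also obtain two further properties.

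(P5) $H$ is continuous on $\mathcal C_1\times\mathcal C_2$, where it vanishes iff $x=y$, and $H(x,\cdot)$ has bounded level sets for each $x\in\mathcal C_1$.

(P6) For $y,z\in\operatorname{int}\mathcal K$, we have $\langle\nabla_1H(x^k,y),z-x^k\rangle\to-\infty$ along every boundary sequence.

For a boundary sequence, let $\tau_k=\lambda_{\min}(x^k)$, and let $u_k$ be a corresponding member of a Jordan frame of $x^k$.

**Lemma 2.5:** *We have $\tau_k\to0$. Suppose that $h\ge0$ is convex and differentiable on $\operatorname{int}\mathcal K$, and that $\langle\nabla h(x^k),u_k\rangle\to-\infty$. Then $\|\nabla h(x^k)\|\to\infty$, and $\langle\nabla h(x^k),z-x^k\rangle\to-\infty$ for each $z\in\operatorname{int}\mathcal K$.*

***Proof:*** Let $c$ be a frame member for the eigenvalue $0$ of $\lim x^k$. By Lemma 2.1, $0<\tau_k\le\langle x^k,c\rangle\to0$. The gradient norms diverge because $\|u_k\|=1$. Finally, take a closed ball $B\subset\operatorname{int}\mathcal K$ with centre $z$ and radius $\rho>0$. The gradient inequality between $x^k$ and $z-\rho u_k$ gives
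$$\langle\nabla h(x^k),z-x^k\rangle\le\max_Bh+\rho\langle\nabla h(x^k),u_k\rangle\to-\infty .\qquad\square$$

**Remark 1:** Under (P3) and (P6), $H(\cdot,y)$ has no subgradient $p$ at a boundary point $\bar x$ when $y\in\operatorname{int}\mathcal K$. Otherwise, for $x^k\to\bar x$ on the open segment from $\bar x$ to $z\in\operatorname{int}\mathcal K$, monotonicity would give $\langle\nabla_1H(x^k,y)-p,z-x^k\rangle\ge0$, contrary to (P6).

## 3. Constructing the proximal distances

The construction theorem consists of Theorems 3.1 and 3.2. We keep the labels of [9] for the hypotheses.

### 3.1. The Bregman distance

Let $\phi$ have domain $I=\mathbb R_+$ or $I=\mathbb R_{++}$, let $J=\mathbb R_{++}$, and assume:

(S.1) $\phi$ is continuous and strictly convex on $I$.

(S.2) $\phi$ is $C^1$ on $\mathbb R_{++}$.

(S.3) $d_\phi(s,\cdot)$ has bounded level sets for each $s\in I$.

(S.4) $\phi'(t)(s-t)\to-\infty$ as $t\downarrow0$, for each $s>0$.

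Condition (S.4) says exactly that $\phi'(t)\to-\infty$ as $t\downarrow0$. Put $\Phi=\operatorname{tr}\phi^{\rm sc}$.

**Theorem 3.1:** *Under* (S.1)–(S.4), *$H=D_\phi$ is a proximal distance with domain $\mathbb V_I\times\operatorname{int}\mathcal K$, and it satisfies* (P5) *and* (P6). *For $x,y\in\operatorname{int}\mathcal K$ and $z\in\mathbb V_I$, we have $\nabla_1H(x,y)=(\phi')^{\rm sc}(x)-(\phi')^{\rm sc}(y)$ and*

$$\langle\nabla_1H(x,y),z-x\rangle=H(z,y)-H(z,x)-H(x,y). \tag{3}$$

***Proof:*** Property (P1) holds by definition. Lemma 2.4 and (S.3) give (P2), (P4) and (P5). The function $H(\cdot,y)$ differs from $\Phi$ by an affine function. It is therefore strictly convex by Lemma 2.2, and $C^1$ with the stated gradient by Lemma 2.4(b). On the right of (3) the values of $\Phi$ cancel, leaving $\langle\nabla\Phi(x)-\nabla\Phi(y),z-x\rangle$. Along a boundary sequence,
$$\langle\nabla_1H(x^k,y),u_k\rangle=\phi'(\tau_k)-\langle\nabla\Phi(y),u_k\rangle\to-\infty .$$
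Lemma 2.5 completes (P3) and gives (P6). □

### 3.2. The distance-like function

Let $\psi$ have domain $I=\mathbb R_+$, and assume the following conditions, which originate in [4,6].

(C.1) $\psi$ is continuous and strictly convex on $\mathbb R_+$. It is $C^1$ on $J=\operatorname{dom}\psi'$, which is $\mathbb R_+$ or $\mathbb R_{++}$.

(C.2) $\psi$ is $C^2$ on $\mathbb R_{++}$, and $\psi''(t)\to+\infty$ as $t\downarrow0$.

(C.3) On $J$, the function $\xi(t)=t\psi'(t)-\psi(t)$ is convex and $\psi'$ is strictly concave.

(C.4) For $x,x'\in\mathbb V_J$ and $\theta\in[0,1]$,
$$(\psi')^{\rm sc}(\theta x+(1-\theta)x')-\theta(\psi')^{\rm sc}(x)-(1-\theta)(\psi')^{\rm sc}(x')\in\mathcal K .$$

Put $\Psi=\operatorname{tr}\psi^{\rm sc}$.

**Theorem 3.2:** *Under* (C.1)–(C.4), *$\widehat H(x,y)=D_\psi(y,x)$ is a proximal distance with domain $\mathbb V_J\times\mathcal K$, and it satisfies* (P5) *and* (P6). *For each $y\in\mathcal K$, the function $\widehat H(\cdot,y)$ is convex, and it is $C^1$ on $\operatorname{int}\mathcal K$ with*

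$$\nabla_1\widehat H(x,y)=\nabla^2\Psi(x)(x-y). \tag{4}$$

*For $x,y\in\operatorname{int}\mathcal K$ and $z\in\mathcal K$,*

$$\langle\nabla_1\widehat H(x,y),z-x\rangle\le\widehat H(y,z)-\widehat H(x,z). \tag{5}$$

***Proof:*** *Level sets.* Property (P1) holds by definition. For $s\ge0$, the function $d_\psi(s,\cdot)=\psi(s)+\xi-s\psi'$ is convex by (C.3). Its derivative $\psi''(t)(t-s)$ is positive at some $t>s$, because $\psi'$ is strictly increasing. So $d_\psi(s,t)\to\infty$ as $t\to\infty$, and Lemma 2.4 gives (P2), (P4) and (P5).

*Convexity.* Let $y\in\mathcal K$ and $\delta=\lambda_{\min}(y)$. Then
$$\widehat H(x,y)=\Psi(y)+\operatorname{tr}(\xi-\delta\psi')^{\rm sc}(x)+\langle-(\psi')^{\rm sc}(x),\,y-\delta e\rangle .$$
The last term is convex in $x$ by (C.4), since $y-\delta e\in\mathcal K$. The middle term is convex by (C.3) and Lemma 2.2, and it is strictly convex if $\delta>0$.

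*Derivatives.* By Lemmas 2.4(b) and 2.3, $\nabla\Psi=(\psi')^{\rm sc}$ is $C^1$ on $\operatorname{int}\mathcal K$. Differentiating the definition of $\widehat H$ gives (4). The symmetry of the Hessian and the convexity of $\widehat H(\cdot,z)$ then give (5):
$$\langle\nabla_1\widehat H(x,y),z-x\rangle=\langle\nabla_1\widehat H(x,z),y-x\rangle\le\widehat H(y,z)-\widehat H(x,z).$$

*Boundary.* Let $\delta>0$ and let $\{x^k\}$ be a boundary sequence. Adding a small multiple $\eta u_k$ to $x^k$ changes one eigenvalue and preserves the frame, so
$$\nabla\Psi(x^k+\eta u_k)-\nabla\Psi(x^k)=\big(\psi'(\tau_k+\eta)-\psi'(\tau_k)\big)u_k .$$
Hence $\nabla^2\Psi(x^k)u_k=\psi''(\tau_k)u_k$. By (4), Lemma 2.1 and (C.2),
$$\langle\nabla_1\widehat H(x^k,y),u_k\rangle=\psi''(\tau_k)\big(\tau_k-\langle y,u_k\rangle\big)\le\psi''(\tau_k)(\tau_k-\delta)\to-\infty .$$
Lemma 2.5 completes (P3) and gives (P6). □

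**Remark 2:** Propositions 3.1(d) and 3.4(d) of [9] also state that $D_g(x,y)\ge\sum_id_g(s_i,t_i)$ when both lists of eigenvalues are in decreasing order. We have not needed this bound, but it follows from (2). The difference of the two sides is
$$\sum_is_ig'(t_i)-\sum_{i,j}w_{ij}s_ig'(t_j).$$
By Birkhoff's theorem, $(w_{ij})$ is a convex combination of permutation matrices. Since $g'$ is increasing, the rearrangement inequality shows that the difference is non-negative.

## 4. Examples

**Example 4.1:** The functions $\phi(t)=t\ln t-t$ on $\mathbb R_+$ and $\phi(t)=-\ln t$ on $\mathbb R_{++}$ satisfy (S.1)–(S.4). By (2), the entropy and log-barrier distances are, respectively,
$$\sum_{i,j}w_{ij}\Big(s_i\ln\frac{s_i}{t_j}-s_i+t_j\Big)\qquad\text{and}\qquad\sum_{i,j}w_{ij}\Big(\frac{s_i}{t_j}-\ln\frac{s_i}{t_j}-1\Big).$$

**Example 4.2:** Take $\psi(t)=t^{q+1}/(q+1)$ with $0<q<1$ and $J=\mathbb R_+$, or $\psi(t)=t\ln t-t+1$ with $J=\mathbb R_{++}$. Then $\xi=q\psi$ or $\xi(t)=t-1$, respectively, and (C.1)–(C.3) hold. Wang and Wang [22, Proposition 4] proved that $t^q$ and $\ln t$ are operator concave on $(0,\infty)$ in every unital JB-algebra, and hence in every EJA. This is (C.4) on $\operatorname{int}\mathcal K$, and for $t^q$ it extends to $\mathcal K$ by Lemma 2.3. So Theorem 3.2 applies to these two functions over every symmetric cone, including the octonion cone excluded in [9, Remark 7].

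## 5. Proximal-type algorithms for symmetric cone programming

Let $f$ be a proper, lower semicontinuous, convex function on $\mathbb V$. Let $\mathcal V=\{x:\mathcal Ax=b\}$, where $\mathcal A:\mathbb V\to\mathbb R^m$ is linear. Consider the problem
$$f_*=\inf\{f(x):x\in\mathcal V\cap\mathcal K\},$$
with solution set $\mathcal F_*$. Throughout this section we assume, as in [9], that $f_*>-\infty$ and $\operatorname{dom}f\cap\mathcal V\cap\operatorname{int}\mathcal K\ne\emptyset$.

Let $H$ be the distance of Theorem 3.1 or Theorem 3.2. Accordingly, let $g=\phi$ or $g=\psi$, and write $I=\operatorname{dom}g$ and $D=D_g$. Given $\gamma_k>0$ and $\varepsilon_k\ge0$, let $\{x^k\}_{k\ge0}\subset\mathcal V\cap\operatorname{int}\mathcal K$ be any sequence generated by the algorithm of [9]. That is, for $k\ge1$,

$$p^k\in\partial_{\varepsilon_k}f(x^k),\qquad\gamma_kp^k+\nabla_1H(x^k,x^{k-1})\in\operatorname{Im}\mathcal A^*, \tag{6}$$

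where $\partial_\varepsilon$ denotes the $\varepsilon$-subdifferential. Put $\sigma_n=\sum_{k=1}^n\gamma_k$.

The telescoping estimates below are those of [2,5]. The next lemma is a form of a result of Solodov and Svaiter [23]; see also [24].

**Lemma 5.1:** *Let $I=\mathbb R_+$. If $\{y^k\}\subset\mathcal K$ and $\{v^k\}\subset\operatorname{int}\mathcal K$ are bounded and $D(y^k,v^k)\to0$, then $y^k-v^k\to0$.*

***Proof:*** For $y\in\mathcal K$ and $v\in\operatorname{int}\mathcal K$,
$$G(y)+G(v)-2G\big(\tfrac{y+v}2\big)=D(y,v)-2D\big(\tfrac{y+v}2,v\big)\le D(y,v).$$
Since $G$ is continuous and strictly convex on $\mathcal K$, every limit point of $(y^k,v^k)$ has equal components. □

**Theorem 5.2:** *For every $z\in\mathcal V\cap\mathbb V_I$ and $n\ge1$,*

$$f(x^n)-f(z)\le\sigma_n^{-1}\Big(D(z,x^0)+\sum_{k=1}^n\sigma_k\varepsilon_k\Big). \tag{7}$$

*If $\sigma_n\to\infty$, the following also hold.*

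(a) *If $\varepsilon_k\to0$ or $\sum\gamma_k\varepsilon_k<\infty$, then $\liminf f(x^k)=f_*$.*

(b) *If $\sum\varepsilon_k<\infty$, then $f(x^k)\to f_*$.*

(c) *Let $\mathcal F_*\neq\emptyset$. Suppose that either* (i) *$\mathcal F_*$ is bounded and $\sum\varepsilon_k<\infty$, or* (ii) *$I=\mathbb R_+$ and $\sum\gamma_k\varepsilon_k<\infty$. Then $\{x^k\}$ is bounded and all its limit points lie in $\mathcal F_*$.*

***Proof:*** We may assume that $z\in Z:=\mathcal V\cap\mathbb V_I\cap\operatorname{dom}f$. Put $\Delta_k=f(x^k)-f(z)$. From (6), together with (3) or (5),

$$\gamma_k\Delta_k\le\langle\nabla_1H(x^k,x^{k-1}),z-x^k\rangle+\gamma_k\varepsilon_k\le D(z,x^{k-1})-D(z,x^k)+\gamma_k\varepsilon_k. \tag{8}$$

For $k\ge2$ we have $x^{k-1}\in Z$, and this choice of $z$ gives

$$f(x^k)-f(x^{k-1})\le\varepsilon_k. \tag{9}$$

Adding $\sigma_{k-1}$ times (9) to (8) yields
$$\sigma_k\Delta_k-\sigma_{k-1}\Delta_{k-1}\le D(z,x^{k-1})-D(z,x^k)+\sigma_k\varepsilon_k .$$
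Summing over $2\le k\le n$ and adding (8) for $k=1$ proves (7).

(a) Summing (8) gives
$$\sigma_n^{-1}\sum_{k=1}^n\gamma_k\Delta_k\le\sigma_n^{-1}\Big(D(z,x^0)+\sum_{k=1}^n\gamma_k\varepsilon_k\Big)\to0 .$$
So $\liminf f(x^k)\le f(z)$ for all $z\in Z$. Moreover $\inf_Zf=f_*$, by convexity of $f$ along segments from feasible points to a point of $\operatorname{dom}f\cap\mathcal V\cap\operatorname{int}\mathcal K$.

(b) By (9), $f(x^k)+\sum_{j>k}\varepsilon_j$ is non-increasing. Now apply (a).

(c) A closed proper convex function with a nonempty bounded level set has all its level sets bounded [13, Corollary 8.7.1]. In case (i), apply this to $f$ restricted to $\mathcal V\cap\mathcal K$, and use (b) and lower semicontinuity.

In case (ii), take $z\in\mathcal F_*$. By (8), $D(z,x^k)+\sum_{j>k}\gamma_j\varepsilon_j$ is non-increasing. Hence

$$D(z,x^k)\ \text{converges for each }z\in\mathcal F_*. \tag{10}$$

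Since $D(z,\cdot)$ has bounded level sets, $\{x^k\}$ is bounded.

To identify the limit points we use a last-index argument of a kind familiar from subgradient methods (cf. [25]). Fix $\eta>0$, and let $k(n)$ be the largest $k\le n$ with $f(x^k)\le f_*+\eta$. By (a), it exists for large $n$ and tends to infinity. With $z=x^{k(n)}$, the left side of (8) is non-negative for $k(n)<k\le n$. Summing over these indices gives
$$D(x^{k(n)},x^n)\le\sum_{k>k(n)}\gamma_k\varepsilon_k\to0 .$$
By Lemma 5.1, $x^{k(n)}-x^n\to0$. Every limit point $\bar x$ of $\{x^n\}$ is feasible, and lower semicontinuity now gives $f(\bar x)\le f_*+\eta$. Let $\eta\downarrow0$. □

**Remark 3:** The condition $\sigma_n\to\infty$ appears in part (c) of [9, Theorem 5.2], and it must be understood in parts (d) and (e) there as well. Indeed, minimizing $x_1$ over $\{x\in\mathbb R^2_+:x_2=1\}$ with the entropy distance and $\varepsilon_k=0$ gives $x_1^n=x_1^0\exp(-\sigma_n)$.

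**Theorem 5.3:** *Suppose that $\mathcal F_*\ne\emptyset$, $\sigma_n\to\infty$ and $\sum\gamma_k\varepsilon_k<\infty$. Assume one of the following:*

(a) *$g=\phi$, $\operatorname{dom}\phi=\mathbb R_+$, and $H(z,v^k)\to0$ whenever $\{v^k\}\subset\operatorname{int}\mathcal K$ converges to $z\in\mathcal K$ (condition* (B.1) *of* [9]*);*

(b) *$g=\psi$ and $\operatorname{dom}\psi'=\mathbb R_+$.*

*Then $\{x^k\}$ converges to a point of $\mathcal F_*$.*

***Proof:*** By Theorem 5.2(c), a subsequence converges to some $z\in\mathcal F_*$. Along it $D(z,x^k)\to0$, by assumption in case (a) and by Lemma 2.4(a) in case (b). By (10), $D(z,x^k)\to0$ along the whole sequence. Lemma 5.1 gives $x^k\to z$. □

**Remark 4:** Theorem 5.4 of [9] assumes in addition that $\sum\varepsilon_k<\infty$ and that its condition (E.1) or (E.2) holds. The first assumption is not needed. The other two are special cases of Lemma 5.1, so they hold automatically.

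## 6. Conclusions

Both constructions of López and Papa Quiroz follow from the doubly stochastic matrix of two Jordan frames, together with Jensen's inequality, polynomial approximation and elementary calculus. The argument keeps their hypotheses on the scalar functions and applies to every EJA. It also supplies the properties of the distances needed in their convergence theorems. For convergence of the whole sequence with the Bregman distance, condition (B.1) remains an assumption, as it is in [9].
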